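\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eproof}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large\bf Trajectory tracking through stops, reversals}\\[1mm]
{\Large\bf and singular configurations of wheeled systems.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
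\end{center}

\begin{center}{\large\bf Abstract}\end{center}

The tracking problem is studied for two-input kinematic models of dimension $n+2$ that are obtained from the plane by $n$ prolongations. This class contains the chained systems, the normal form of the maneuverable systems of Gusev and Makarov, and the truck with on-axle trailers in all its configurations. Angles are treated as real variables, and the non-angular internal coordinates of the reference are assumed bounded. We construct one continuous memoryless feedback under which every such reference is uniformly stable. From every initial state the error is bounded by a multiple of $\exp(-\gamma\sum_j d_j^{2n+1})$, where $d_j$ are the planar displacements of the reference over any successive time intervals on which its input has integral norm at most one. The reference may stop, reverse and pass through singular configurations, and its speed may tend to zero. For each of the three models, no smooth memoryless feedback admits such an estimate with an exponent below $2n+1$. For the truck, every reference with bounded input and persistent motion of the last trailer is tracked exponentially from every initial configuration, with an input bound independent of that configuration. Here the controller counts full turns of the hitch angles; without this, a locally Lipschitz feedback cannot make a trajectory both uniformly stable and globally attractive.

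\section*{1.~~Introduction.}

Feedback control of wheeled vehicles is concerned mainly with two tasks, the stabilization of a configuration and the stabilization of a motion (see the survey \cite{KM}). The first cannot be performed by a smooth memoryless feedback \cite{Br}, and it remains an active subject even for a single trailer \cite{TW}. The second is the subject of this paper. Under mild regularity assumptions, no feedback stabilizes all feasible motions of a nonholonomic vehicle asymptotically \cite{Li}. A tracking law is therefore judged by the motions it admits and by the initial states it attracts.

Linearization along the reference gives local results \cite{Wa}. Larger domains are reached through the chained form. Samson \cite{Sa} introduced a skew-symmetric version of this form, in which the velocity may change sign, and proved convergence in path following for velocities that do not tend to zero; see also \cite{LPM}. A recursive tracking design is given in \cite{JN}. Global exponential tracking is obtained in \cite{LRN} under persistent excitation, and in \cite{TC}, by time-varying gains, for certain exponentially vanishing references. These results are global in the chained coordinates only. For a truck with trailers such coordinates cover a part of the configuration manifold, and at singular configurations they do not exist at all \cite{Je,PR}.

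Other methods work directly with the vehicle. Transverse functions apply to arbitrary references and give practical stabilization \cite{MS03,MS08}. Micha{\l}ek \cite{Mi} proposed a cascaded controller that passes desired velocities from each trailer to the preceding one.

Our starting point is the main theorem of Gusev and Makarov \cite[Theorem~3]{GM}. For a class of maneuverable systems, it stabilizes every planar motion with $n+1$ bounded derivatives and speed bounded away from zero. For the truck the result is almost global. Configurations with two orthogonal neighboring axles are removed, and the rest falls into $2^{n-1}$ components. The vehicle never leaves its component, so a folded train stays folded and converges to a folded motion. Global stabilization is left open in \cite{GM}.

This paper strengthens that theorem in three ways.
\begin{enumerate}
\item The conditions of smoothness and of non-stop motion are dropped. For a reference with bounded measurable input and bounded non-angular internal coordinates, it suffices that $\sum_j d_j^{2n+1}=\infty$, where $d_j$ is the diameter of the planar path during the $j$th unit of time. Persistent excitation is not needed (Theorem~\ref{main}, Corollaries~\ref{windows} and~\ref{gm}).
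\item For the truck, one and the same trajectory attracts all initial configurations, and it may itself cross singular ones. The input is at most a constant times the reference input, whatever the error. The controller uses real-valued hitch angles, which a topological obstruction makes necessary (Section~6).
\item The error obeys a decay estimate valid for all these references, and the exponent $2n+1$ in it is the smallest possible for smooth memoryless feedback (Theorem~\ref{sharp}).
\end{enumerate}
We know of no earlier global asymptotic tracking result for the truck that allows such references. The decay estimate and its optimality appear to be new for chained systems as well.

Several ingredients are known. The recursive description of the truck is that of \cite{Je,MZ,PR}. Backstepping with a divided difference is used in \cite{GM}, and the polar decomposition of a desired velocity in \cite{GM,Mi}. Conserving an energy for both signs of the velocity is the idea behind Samson's skew-symmetric form, and the added damping is of Jurdjevic--Quinn type \cite{JQ}. An odd exponent of the same kind governs the short-time decay of linear hypocoercive equations \cite{AAC}. The two new steps are an energy that is conserved globally along every reference (Theorem~\ref{energy}) and a lower bound for its dissipation that requires no regularity of the reference input (Theorem~\ref{decay}).

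\section*{2.~~Kinematic model of the system.}

The state is $q=\col(x,y)\in\R^{n+2}$, $n\ge1$, where $x\in\R^2$ is the position of a distinguished point and $y=\col(y_1,\dots,y_n)$. Each index $k=1,\dots,n$ is declared either {\sl angular} or {\sl linear}, and accordingly
\[
e_k(\zeta)=\col(\cos\zeta,\sin\zeta)\qquad\mbox{or}\qquad e_k(\zeta)=\col(1,\zeta).
\]
In both cases $\det(e_k,e_k')=1$. Smooth means $C^\infty$. Let $\cL$ be the group of lower triangular $2\times2$ matrices with positive diagonal. Let $B_k(y_1,\dots,y_{k-1})\in\cL$ be smooth and $2\pi$-periodic in the angular arguments, and put $a_k=B_ke_k(y_k)$.

\begin{definition}
A prolonged system is a system with input $u\in\R^2$ of the form
\begin{equation}\label{sys}
\dot x=u^0,\qquad \dot y_k=u^k_2,\quad k=1,\dots,n,
\end{equation}
where the vectors $u^k=\col(u^k_1,u^k_2)$ are defined by
\begin{equation}\label{rec}
u^n=u,\qquad v_k=u^k_1,\qquad u^{k-1}=v_ka_k,\quad k=n,\dots,1.
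\end{equation}
\end{definition}

Inputs are locally integrable, trajectories are locally absolutely continuous, and equations with derivatives hold almost everywhere. All coordinates, including the angular ones, take values in $\R$.

The truncated state $z^k=\col(x,y_1,\dots,y_k)$ satisfies $\dot z^k=u^k_1X_k+u^k_2Y_k$, where
\begin{equation}\label{fields}
X_0=\partial_{x_1},\quad Y_0=\partial_{x_2},\qquad
X_k=a_{k,1}X_{k-1}+a_{k,2}Y_{k-1},\quad Y_k=\partial_{y_k}.
\end{equation}
Thus $y_k$ records the direction of the velocity of $z^{k-1}$, and $v_k$ is the signed speed in that direction.

\section*{3.~~Examples of prolonged systems.}

{\sl The chained system.} If all indices are linear and $B_k=I$, then
\begin{equation}\label{chain}
\dot x=u_1\col(1,y_1),\qquad \dot y_k=u_1y_{k+1}\ \ (k<n),\qquad \dot y_n=u_2.
\end{equation}

{\sl The normal form of a maneuverable system.} If only the index $1$ is angular and $B_k=I$, we obtain the system to which the problem is reduced in \cite{GM}:
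\begin{equation}\label{nf}
\dot x=u_1\col(\cos y_1,\sin y_1),\qquad \dot y_k=u_1y_{k+1}\ \ (k<n),\qquad \dot y_n=u_2.
\end{equation}

{\sl The truck with on-axle trailers.} Number the $n$ axles from the tail, so that the $n$th is the steered one. Let $\chi_k$ be the midpoint of the $k$th axle, $x=\chi_1$, and let $\theta_k=y_1+\dots+y_k$ be the heading of its wheels. With $e(\theta)=\col(\cos\theta,\sin\theta)$ and lengths $l_k>0$, the constraints are
\[
\dot\chi_k=v_ke(\theta_k),\qquad \chi_k=\chi_{k-1}+l_{k-1}e(\theta_{k-1}).
\]
Differentiation of the second relation gives $v_{k-1}=v_k\cos y_k$ and $l_{k-1}\dot\theta_{k-1}=v_k\sin y_k$. Hence the truck is a prolonged system with all indices angular and
\begin{equation}\label{truck}
B_1=I,\quad
B_2=\begin{bmatrix}1&0\\0&l_1^{-1}\end{bmatrix},\quad
B_k=\begin{bmatrix}1&0\\-l_{k-2}^{-1}\sin y_{k-1}&l_{k-1}^{-1}\end{bmatrix},\ \ k\ge3.
\end{equation}
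Its inputs are the speed $u_1=v_n$ of the front axle and the steering rate $u_2=\dot y_n$. This model is valid in all configurations, including those with $\cos y_k=0$. As in \cite{GM}, collisions between the bodies are not modeled.

\section*{4.~~Statement of the tracking problem.}

\begin{definition}
A reference is a solution $(\bar q,\bar u)$ of \eqref{sys}, \eqref{rec} on $[0,\infty)$. It is an $r$-reference if $|\bar y_k(t)|\le r$ for all $t$ and all linear indices $k$.
\end{definition}

For the truck the last condition is empty. A bar always denotes evaluation on the reference variables, as in $\bar a_k$, $\bar v_k$, $\bar u^k$.

Since a reference at rest cannot be stabilized asymptotically \cite{Br}, we measure the decay of the error against the amount of motion of the reference.

\begin{definition}
For $p>0$, the $p$-travel of a reference on $[t_0,t]$ is
\[
W_p(t_0,t)=\sup\sum_j|\bar x(t_j'')-\bar x(t_j')|^p.
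\]
The supremum is taken over finite families of non-overlapping intervals $[t_j',t_j'']\subset[t_0,t]$ with $\int_{t_j'}^{t_j''}|\bar u|\,dt\le1$ for each $j$.
\end{definition}

The problem is to find a continuous feedback $u=\Phi(q,\bar q(t),\bar u(t))$, defined for all values of its arguments and the same for all references, under which the error decays exponentially in $W_p$ from every initial state. We want $p$ as small as possible, since small motions then count for more.

\section*{5.~~Stabilization of reference trajectories.}

\subsection*{5.1.~Invariant functions.}

Let $\cF_k$ be the set of smooth scalar, vector or matrix functions of $(z^k,\bar z^k)$ that are invariant under common translations of $x,\bar x$ and under common shifts of $y_j,\bar y_j$ by $2\pi$ for each angular $j$. Let $\cF_k^0$ consist of those that vanish on the {\sl diagonal} $z^k=\bar z^k$. Then $\cF_{k-1}\subset\cF_k$ and $\cF^0_{k-1}\subset\cF^0_k$.

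For scalar $f$ write $\nabla_kf=\col(X_kf,Y_kf)$, and let $\bar\nabla_kf=\col(\bar X_kf,\bar Y_kf)$ be the same operation in the barred variables. Both operations preserve $\cF_k$. Along a pair of trajectories,
\begin{equation}\label{dot}
\dot f=\ip{\nabla_kf}{u^k}+\ip{\bar\nabla_kf}{\bar u^k}.
\end{equation}
The fields $X_k+\bar X_k$ and $Y_k+\bar Y_k$ are tangent to the diagonal, so
\begin{equation}\label{tang}
f\in\cF_k^0\ \Longrightarrow\ \nabla_kf+\bar\nabla_kf\in\cF_k^0.
\end{equation}

\subsection*{5.2.~Recursive design of a conserved energy.}

We construct a function $V_k$ and a matrix $A_k$ such that the input $u^k=A_k\bar u^k$ keeps $V_k$ constant. This input is linear in $\bar u^k$. For this reason the next step requires no division by a velocity and no knowledge of its sign.

Put $\varphi(\xi)=\sqrt{1+|\xi|^2}-1$. For scalar $\xi$ we have $\varphi'(\xi)=\xi/\sqrt{1+\xi^2}$. Start with
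\[
\xi_0=x-\bar x,\qquad V_0=\varphi(\xi_0),\qquad A_0=I,
\]
and at every step write
\[
G_k=\nabla_kV_k,\qquad w^k=u^k-A_k\bar u^k.
\]

Suppose that $V_{k-1},A_{k-1}\in\cF_{k-1}$ are given and that $A_{k-1}$ takes values in $\cL$. Then $T_k=B_k^{-1}A_{k-1}\bar B_k$ takes values in $\cL$. Define $\rho_k>0$ and $\alpha_k$ by
\begin{equation}\label{polar}
T_ke_k(\bar y_k)=\rho_ke_k(\alpha_k).
\end{equation}
For linear $k$ there is a unique solution, since the first component on the left is positive. For angular $k$ the left side is neither zero nor a negative multiple of $e_k(\bar y_k)$, since $T_k$ has positive eigenvalues. Hence there is a unique solution with $|\alpha_k-\bar y_k|<\pi$. In both cases $\rho_k$ and $\alpha_k-\bar y_k$ belong to $\cF_k$ and do not depend on $y_k$. Set
\begin{gather}
\xi_k=y_k-\alpha_k,\qquad V_k=V_{k-1}+\varphi(\xi_k),\label{V}\\
b_k=\rho_k\sqrt{1+\xi_k^2}\;B_k\int_0^1e_k'(y_k-\vartheta\xi_k)\,d\vartheta,\label{b}\\
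A_k=\begin{bmatrix}\rho_k&0\\
\rho_kX_k\alpha_k+\bar X_k\alpha_k-\ip{G_{k-1}}{b_k}&\ \bar Y_k\alpha_k\end{bmatrix}.\label{A}
\end{gather}

\begin{theorem}\label{energy}
For $k=0,\dots,n$ we have $V_k,A_k\in\cF_k$ and $\xi_k,\,G_k,\,A_k-I\in\cF_k^0$, and $A_k$ takes values in $\cL$. Along any two trajectories of a prolonged system,
\begin{equation}\label{Vdot}
\dot V_k=\ip{G_k}{w^k}.
\end{equation}
Moreover, for $k\ge1$,
\begin{align}
G_k&=\col\bigl(\ip{G_{k-1}}{a_k}-\varphi'(\xi_k)X_k\alpha_k,\ \varphi'(\xi_k)\bigr),\label{G}\\
w^{k-1}&=w^k_1a_k+\bar v_k\varphi'(\xi_k)b_k,\label{w}\\
\dot\xi_k&=w^k_2-w^k_1X_k\alpha_k-\bar v_k\ip{G_{k-1}}{b_k}.\label{xi}
\end{align}
\end{theorem}

{\bf Proof.} The case $k=0$ is immediate. Assume the statement for $k-1$. The functions \eqref{V}--\eqref{A} are smooth and invariant by construction. Differentiate \eqref{polar} in $\bar y_k$ and take the determinant of the result with \eqref{polar}. This gives
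\begin{equation}\label{det}
\bar Y_k\alpha_k=\rho_k^{-2}\det T_k>0,
\end{equation}
so $A_k\in\cL$. On the diagonal $T_k=I$, and hence $\rho_k=1$, $\alpha_k=\bar y_k$, $\xi_k=0$ and $\bar Y_k\alpha_k=1$. By \eqref{tang} with $f=\alpha_k-\bar y_k$, also $X_k\alpha_k+\bar X_k\alpha_k=0$ there. Since $G_{k-1}\in\cF^0_{k-1}$, we get $A_k-I\in\cF_k^0$.

Formula \eqref{G} follows from \eqref{fields} and \eqref{V}, and it shows that $G_k\in\cF^0_k$. By \eqref{polar} and \eqref{b},
\[
\rho_ka_k-A_{k-1}\bar a_k=\rho_kB_k\bigl(e_k(y_k)-e_k(\alpha_k)\bigr)=\varphi'(\xi_k)b_k.
\]
Substituting $v_k=\rho_k\bar v_k+w_1^k$ in $w^{k-1}=v_ka_k-\bar v_kA_{k-1}\bar a_k$, we obtain \eqref{w}. Next,
\[
\dot\xi_k=u_2^k-(\rho_k\bar v_k+w^k_1)X_k\alpha_k-\bar v_k\bar X_k\alpha_k-\bar u_2^k\,\bar Y_k\alpha_k,
\]
and the second row of \eqref{A} turns this into \eqref{xi}. Finally, insert \eqref{w} and \eqref{xi} in $\dot V_k=\ip{G_{k-1}}{w^{k-1}}+\varphi'(\xi_k)\dot\xi_k$. The terms with $\bar v_k$ cancel, and by \eqref{G} the rest is $\ip{G_k}{w^k}$. \eproof

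Write $V=V_n$ and $\xi=\col(\xi_0,\dots,\xi_n)$. For fixed $\bar q$ the map $q\mapsto\xi$ is triangular with unit diagonal, so $(\bar q,\xi)$ are global smooth coordinates, and $\xi=0$ exactly when $q=\bar q$. In these coordinates a function in $\cF_n$ is independent of $\bar x$ and periodic in the angular $\bar y_k$. The set $\{\xi:V\le R\}$ is compact and convex. Consider
\[
\Sigma(r,R)=\{(q,\bar q):\ V\le R,\ \ |\bar y_k|\le r\mbox{ for all linear }k\}.
\]
Compactness and the mean value theorem give, on this set,
\begin{equation}\label{bounds}
|f|\le C\ \ (f\in\cF_n),\qquad |f|\le C\sqrt V\ \ (f\in\cF_n^0),
\end{equation}
with $C=C(f,r,R)$. In particular, $|q-\bar q|\le C\sqrt V$. The same argument in the coordinates $(\bar q,q-\bar q)$ gives
\begin{equation}\label{upper}
V\le C(r,R)\,|q-\bar q|^2\quad\mbox{if }|q-\bar q|\le R\mbox{ and }|\bar y_k|\le r\mbox{ for all linear }k.
\end{equation}

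\subsection*{5.3.~Damping and the dissipation estimate.}

The control law is
\begin{equation}\label{Phi}
u=\Phi(q,\bar q,\bar u)=A_n\bar u-
\begin{bmatrix}\rho_n|\bar u_1|\,\varphi'(G_{n,1})\\ |\bar u|\,G_{n,2}\end{bmatrix}.
\end{equation}
By \eqref{Vdot}, the closed-loop system satisfies
\begin{equation}\label{diss}
\dot V=-\rho_n|\bar u_1|\,G_{n,1}\varphi'(G_{n,1})-|\bar u|\,G_{n,2}^2\le0.
\end{equation}
On compact sets its right-hand side and the $q$-derivative of that side are bounded by $C|\bar u(t)|$. Solutions therefore exist and are unique. By \eqref{bounds} and \eqref{diss} they extend to all later times.

The dissipation \eqref{diss} involves only the two components of $G_n$. The next theorem shows that it controls the whole error as soon as the distinguished point of the reference moves.

\begin{theorem}\label{decay}
For all $r,R$ there is $c(r,R)>0$ with the following property. Let $q$ be a solution of \eqref{sys}, \eqref{rec}, \eqref{Phi} for an $r$-reference. If $t'\le t''$, $V(t')\le R$ and $\int_{t'}^{t''}|\bar u|\,dt\le1$, then
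\[
V(t'')\le V(t')\exp\bigl(-c(r,R)\,|\bar x(t'')-\bar x(t')|^{2n+1}\bigr).
\]
\end{theorem}

{\bf Proof.} Put $d=|\bar x(t'')-\bar x(t')|$ and $E=\sqrt{V(t')}$. We may assume $d,E>0$. Since $V$ does not increase, we may also assume that $t''$ is the first time at which $|\bar x(t)-\bar x(t')|=d$. Let $\Delta=V(t')-V(t'')$. It suffices to prove $\Delta\ge cd^{2n+1}E^2$.

The pair $(q,\bar q)$ stays in $\Sigma(r,R)$. All constants below depend only on the system and on $r,R$. By \eqref{rec} we have $|\dot{\bar x}|\le C|\bar u|$, and so $d\le C$. Put
\[
g=|\bar u_1||G_n|+|\bar u||\xi_n|.
\]
Then $|w^n|\le Cg$. From \eqref{G}, \eqref{bounds}, \eqref{diss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{g}
\int_{t'}^{t''}\bigl(|\bar u_1||G_n|^2+|\bar u|\xi_n^2\bigr)dt\le C\Delta,
\qquad \int_{t'}^{t''}g\,dt\le C\sqrt\Delta.
\end{equation}

{\sl Step 1. Test functions.} Let $\nu=(\bar x(t'')-\bar x(t'))/d$ and $\sigma(t)=\ip{\nu}{\bar x(t)-\bar x(t')}$. Then $\sigma$ goes from $0$ to $d$, and $|\sigma|\le d$ on $[t',t'']$. By \eqref{rec},
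\begin{equation}\label{sigma}
\dot\sigma=\pi_k\bar v_k,\qquad \pi_k=\ip{\nu}{\bar a_1}\prod_{j=2}^k\bar a_{j,1}\in\cF_k,\qquad k=1,\dots,n.
\end{equation}

Let $h=d/(2n+1)$. For $j=0,\dots,n$, let $I_j$ be the interval that ends when $\sigma$ first reaches $(2j+1)h$ and begins at the last earlier time with $\sigma=2jh$. These intervals follow one another in time. On $I_j$ we have $2jh\le\sigma\le(2j+1)h$, and $\int_{I_j}|\bar u|\,dt\ge h/C$. By \eqref{g} there is $\tau_j\in I_j$ with
\begin{equation}\label{knots}
\xi_n(\tau_j)^2\le C\Delta/d.
\end{equation}
The values $\sigma_j=\sigma(\tau_j)$ are at least $h$ apart. Define polynomials
\[
P_{-1}=0,\qquad P_j(\zeta)=\sum_{l=0}^j\frac{(\sigma_l-\zeta)^n}{\prod_{0\le m\le n,\ m\ne l}(\sigma_l-\sigma_m)},\quad j=0,\dots,n.
\]
The difference $P_j-P_{j-1}$ has a zero of order $n$ at $\sigma_j$. Also $P_n\equiv1$, being the $n$th divided difference of a monic polynomial of degree $n$. On $J=[\tau_0,\tau_n]$ put
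\[
H_i(t)=P_j^{(i)}(\sigma(t))\quad\mbox{for }\tau_j<t<\tau_{j+1},\qquad i=0,\dots,n.
\]
Then $|H_i|\le Cd^{-i}$, and $H_n$ is constant on each $(\tau_j,\tau_{j+1})$. For $i<n$ the function $H_i$ extends to an absolutely continuous function on $J$, with $\dot H_i=H_{i+1}\dot\sigma$. Finally, $H_0(\tau_0)=0$ and $H_0(\tau_n)=1$, while $H_1,\dots,H_{n-1}$ vanish at both ends of $J$. No monotonicity of $\sigma$ has been used.

{\sl Step 2. Passing from one level to the next.} For $k=1,\dots,n+1$, let $\cN_k$ be the class of expressions
\[
\sum_{j=k}^n\bar v_j\ip{G_{j-1}}{\psi_j}+O(Eg),\qquad \psi_j\in\cF_j^0.
\]
The sum is empty for $k=n+1$, and $\cN_{k+1}\subset\cN_k$. The functions $\psi_j$ used below are obtained from the data of the system by finitely many operations. They depend polynomially on the unit vector $\nu$ and not otherwise on the trajectories or on $d$. Hence \eqref{bounds} bounds them by $CE$ with uniform constants.

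For $1\le k\le n$ and a vector function $\psi\in\cF_k^0$, each of the expressions
\begin{equation}\label{three}
\mbox{(a) }\ \bar v_k\ip{G_k}{\psi},\qquad
\mbox{(b) }\ \xi_k\ip{\psi}{\bar u^k},\qquad
\mbox{(c) }\ \ip{\psi}{w^k}
\end{equation}
belongs to $\cN_{k+1}$. For $k=n$ all three are $O(Eg)$. For $k<n$, cases (a) and (b) follow from $\bar u^k=\bar v_{k+1}\bar a_{k+1}$ and $\xi_k=\sqrt{1+\xi_k^2}\,G_{k,2}$. Case (c) follows by descending induction. Indeed, \eqref{w} gives
\[
\ip{\psi}{w^k}=\ip{\psi}{a_{k+1}}w_1^{k+1}+\bar v_{k+1}G_{k+1,2}\ip{\psi}{b_{k+1}},
\]
and these terms are of types (c) and (a) at level $k+1$.

We claim that for $1\le k\le n$ and $f\in\cN_k$ there is a scalar $\mu\in\cF_k^0$ such that
\begin{equation}\label{key}
f+\frac{d}{dt}(\mu\xi_k)\in\cN_{k+1}.
\end{equation}
It is enough to consider $f=\bar v_k\ip{G_{k-1}}{\psi}$ with $\psi\in\cF^0_k$. Let $b_k^0=\rho_kB_ke_k'(y_k)$. By \eqref{b} and Taylor's formula, $b_k=b_k^0+\xi_k\hat b_k$ with $\hat b_k\in\cF_k$. Since $\det(a_k,b_k^0)=\rho_k\det B_k>0$, we can write $\psi=\lambda a_k+\mu b_k^0$ with $\lambda,\mu\in\cF_k^0$. Now \eqref{G}, \eqref{xi} and \eqref{dot} give
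\begin{align*}
f+\frac{d}{dt}(\mu\xi_k)={}&\lambda\bar v_k(G_{k,1}+G_{k,2}X_k\alpha_k)
-\mu\bar v_k\xi_k\ip{G_{k-1}}{\hat b_k}
+\mu(w_2^k-w_1^kX_k\alpha_k)\\
&+\ip{\xi_k\nabla_k\mu}{w^k}
+\xi_k\ip{A_k^{\top}\nabla_k\mu+\bar\nabla_k\mu}{\bar u^k}.
\end{align*}
The five terms are of types (a), (b), (c), (c) and (b). For the last one we use \eqref{tang} and $A_k-I\in\cF_k^0$. This proves \eqref{key}.

{\sl Step 3. Integration by parts.} Put $\varepsilon=Ed^{-n-1/2}\sqrt\Delta$. We show by descending induction on $k$ that
\begin{equation}\label{int}
\Bigl|\int_JH_if\,dt\Bigr|\le C\varepsilon\qquad\mbox{for }f\in\cN_k,\quad 1\le i\le\min(k,n).
\end{equation}
For $k=n+1$ this follows from \eqref{g}, $|H_i|\le Cd^{-i}$ and $d\le C$. Let $k\le n$. By \eqref{key} and the induction hypothesis, it remains to estimate $\int_JH_i\frac{d}{dt}(\mu\xi_k)\,dt$.

If $i<n$, the boundary terms vanish and this integral equals
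\[
-\int_JH_{i+1}\,\pi_k\mu\,\xi_k\bar v_k\,dt.
\]
The factor after $H_{i+1}$ is of type (b), so it lies in $\cN_{k+1}$. Since $i+1\le\min(k+1,n)$, the induction hypothesis applies.

If $i=n$, then $k=n$. As $H_n$ is piecewise constant, the integral is at most
\[
Cd^{-n}\sum_{j=0}^n|\mu(\tau_j)\xi_n(\tau_j)|\le C\varepsilon
\]
in absolute value, by \eqref{knots}. This proves \eqref{int}.

{\sl Step 4. Recovering the energy.} We have $V_0=\ip{G_0}{\psi}$ with
\[
\psi=\frac{\sqrt{1+|\xi_0|^2}}{1+\sqrt{1+|\xi_0|^2}}\;\xi_0\in\cF_0^0,
\]
so $V_0\dot\sigma\in\cN_1$ by \eqref{sigma}. For $k\ge1$ the quotient $\varphi(\xi_k)/\xi_k$ lies in $\cF_k^0$, so $\varphi(\xi_k)\dot\sigma$ is of type (b). Hence $V\dot\sigma\in\cN_1$. Since $\dot H_0=H_1\dot\sigma$, estimate \eqref{int} gives
\[
V(\tau_n)=\int_JH_1V\dot\sigma\,dt+\int_JH_0\dot V\,dt\le C\varepsilon+C\Delta.
\]
Now $E^2\le V(\tau_n)+\Delta$ and $\Delta\le E\sqrt\Delta\le C\varepsilon$. Thus $E^2\le C\varepsilon$, which means $\Delta\ge cd^{2n+1}E^2$. \eproof

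\subsection*{5.4.~Main result.}

\begin{theorem}\label{main}
For every prolonged system, the feedback \eqref{Phi} is defined and continuous for all $(q,\bar q,\bar u)$, is smooth in $(q,\bar q)$, and satisfies $\sign\Phi_1=\sign\bar u_1$. For every $r$ there is $\gamma>0$, and for all $r,R$ there is $K$, such that the following holds.

For every $r$-reference, every $t_0\ge0$ and every initial state with $|q(t_0)-\bar q(t_0)|\le R$, the closed-loop solution exists for all $t\ge t_0$ and satisfies
\begin{align}
|q(t)-\bar q(t)|&\le K\,|q(t_0)-\bar q(t_0)|\,\exp\bigl(-\gamma W_{2n+1}(t_0,t)\bigr),\label{est}\\
|u(t)-\bar u(t)|&\le K\,|\bar u(t)|\,|q(t)-\bar q(t)|.\label{estu}
\end{align}
\end{theorem}

\begin{remark}
Thus every $r$-reference is uniformly stable, and it attracts all solutions if $W_{2n+1}(0,t)\to\infty$. The vehicle stops and reverses exactly when the reference does. No convergence is claimed when the travel stays bounded. The rate $\gamma$ is not a free design parameter, in contrast to the construction for non-stop motions in \cite{GM}.
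\end{remark}

{\bf Proof.} The regularity of $\Phi$ follows from Theorem~\ref{energy}. The sign property follows from $\Phi_1=\rho_n(\bar u_1-|\bar u_1|\varphi'(G_{n,1}))$ and $|\varphi'|<1$.

By \eqref{upper}, $V(t_0)\le R'$ for some $R'=R'(r,R)\ge1$, and the pair $(q,\bar q)$ stays in $\Sigma(r,R')$. Let $c_1=c(r,1)$ and $c_2=c(r,R')$ be given by Theorem~\ref{decay}. Take a family of intervals as in the definition of $W_{2n+1}(t_0,t)$, ordered in time, with displacements $d_j$. Each $d_j^{2n+1}$ is at most a constant $D=D(r)$.

The intervals with $V(t_j')>1$ come first; let there be $m$ of them. If $m\ge1$, Theorem~\ref{decay} and \eqref{diss} give
\[
1<V(t_m')\le R'\exp\Bigl(-c_2\sum_{j<m}d_j^{2n+1}\Bigr).
\]
In all cases, therefore, $\sum_{j\le m}d_j^{2n+1}\le D'$, where $D'=D+c_2^{-1}\log R'$. On the remaining intervals Theorem~\ref{decay} holds with the constant $c_1$. Taking the supremum over families, we obtain
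\[
V(t)\le e^{c_1D'}\,V(t_0)\exp\bigl(-c_1W_{2n+1}(t_0,t)\bigr).
\]
With \eqref{bounds} and \eqref{upper}, this is \eqref{est} for $\gamma=c_1/2$.

Since $A_n-I$ and $G_n$ belong to $\cF_n^0$, we have $|u-\bar u|\le C|\bar u|\sqrt V$. The error is bounded by \eqref{est}, so \eqref{upper} gives \eqref{estu}. \eproof

\begin{corollary}\label{windows}
Let an $r$-reference have bounded input. Fix $T>0$ and put $d_j=\diam\bar x([jT,(j+1)T])$. If
\begin{equation}\label{div}
\sum_{j=0}^\infty d_j^{2n+1}=\infty,
\end{equation}
then for every initial state $u$ is bounded, $q-\bar q\to0$ and $u-\bar u\to0$. If $\inf_jd_j>0$, the convergence is exponential in time, with a rate independent of the initial state.
\end{corollary}

{\bf Proof.} Let $m\ge T\sup|\bar u|$ be a positive integer. In the $j$th window choose an interval with displacement $d_j$ and cut it into $m$ equal parts. On each part $\int|\bar u|\,dt\le1$, and one part has displacement at least $d_j/m$. Hence $W_{2n+1}(t_0,t)\ge m^{-2n-1}\sum d_j^{2n+1}$, where the sum is over the windows contained in $[t_0,t]$. Apply Theorem~\ref{main}. \eproof

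Condition \eqref{div} holds whenever $\dot{\bar x}$ is uniformly continuous and does not tend to zero. It also admits motions that die out. For each of the models of Section~3, the reference with
\[
\bar y=0,\qquad \bar u(t)=\col\bigl((1+t)^{-a}\sin t,\,0\bigr),\qquad 0<a\le\frac1{2n+1},
\]
satisfies \eqref{div}, since $d_j$ is of order $j^{-a}$ for $T=\pi$.

We now return to the setting of \cite[Theorem~3]{GM}. The system there is
\begin{equation}\label{gmsys}
\dot x=u_1\col(\cos y_1,\sin y_1),\qquad \dot y=u_1h_1+u_2h_2,\qquad y=(y_1,\check y)\in\R\times\check\cO.
\end{equation}
The fields $h_1,h_2$ do not depend on $y_1$. The function $L_{h_2}L_{h_1}^iy_1$ is identically zero for $i\le n-2$ and nowhere zero for $i=n-1$. The map $S=\col(y_1,L_{h_1}y_1,\dots,L_{h_1}^{n-1}y_1)$ is a bijection onto $\R^n$.

We use the following facts from \cite[Theorem~1 and the proof of Theorem~3]{GM}. The map $S$ has the form $\col(y_1,\check S(\check y))$, where $\check S$ is a diffeomorphism. Together with an input change $u\mapsto F(\check y)u$, where $F$ is continuous and invertible, it transforms \eqref{gmsys} into \eqref{nf}. A curve $\bar x\in C^{n+1}$ is {\sl strongly admissible} if its derivatives of orders $1,\dots,n+1$ are bounded and $\inf|\dot{\bar x}|>0$. The reference assigned in \cite{GM} to such a curve has bounded input, and its $\check y$-component stays in a compact subset of $\check\cO$.

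\begin{corollary}\label{gm}
Under these assumptions, apply to \eqref{gmsys} the feedback \eqref{Phi} of the system \eqref{nf}, transferred by $S$ and $F$. Let the reference have bounded input, let its $\check y$-component stay in a compact subset of $\check\cO$, and let \eqref{div} hold. Then every solution exists for all $t\ge0$, its input is bounded, and the errors in $x$, $y_1$, $\check y$ and $u$ tend to zero.
\end{corollary}

{\bf Proof.} The transformed reference is an $r$-reference with bounded input, so Corollary~\ref{windows} applies. Along both the solution and the reference, $\check S(\check y)$ stays in a compact set. On it $\check S^{-1}$ and $(F\circ\check S^{-1})^{-1}$ are uniformly continuous, and the latter matrix is bounded. The conclusions therefore pass to the original variables. \eproof

A strongly admissible curve has $\inf_jd_j>0$, because
\begin{equation}\label{taylor}
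|\bar x(t+h)-\bar x(t)|\ge h\inf|\dot{\bar x}|-\tfrac12h^2\sup|\ddot{\bar x}|.
\end{equation}
So Corollary~\ref{gm} covers every system and every trajectory covered by \cite[Theorem~3]{GM}.

\section*{6.~~Global tracking for a truck with trailers.}

The configuration manifold of the truck used in \cite{GM} is $\cQ=\R^3\times(S^1)^{n-1}$. On it the heading $y_1$ is real and $y_2,\dots,y_n$ are taken modulo $2\pi$. To apply \eqref{Phi}, choose any real values of these angles at the initial time and follow them continuously. The numbers of full turns are the only information used beyond the current points of $\cQ$ and the reference input.

\begin{proposition}\label{bounded}
If all indices are angular, there is a constant $K_0$, depending only on the system, such that $|\Phi(q,\bar q,\bar u)|\le K_0|\bar u|$ for all $q,\bar q,\bar u$.
\end{proposition}

Appendix~A contains the proof. Combining it with Theorem~\ref{main} and Corollary~\ref{windows}, we obtain the following result.

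\begin{corollary}\label{global}
Let the truck \eqref{truck} be controlled by \eqref{Phi} with real-valued angles. Every reference is uniformly stable, and $|u|\le K_0|\bar u|$. A reference with bounded input that satisfies \eqref{div} attracts the solutions from all initial configurations. If $\inf_jd_j>0$, it attracts them exponentially.
\end{corollary}

For example, let the reference be the straight backward motion of an aligned train at unit speed. Then a train that starts folded in any manner unfolds and converges to this motion. Its front axle moves backward at all times, and the input never exceeds $K_0$.

When only a planar curve is prescribed, the reference is supplied by the usual lifting of curves to prolongations (see \cite{GM,MZ2}).

\begin{proposition}\label{lift}
A curve $\bar x$ is the planar component of a reference of the truck with bounded input and with $\inf_jd_j>0$ for some $T$ in each of the following cases:
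\begin{itemize}
\item[(a)] $\bar x$ is strongly admissible; the direction of motion may be chosen forward or backward;
\item[(b)] $\dot{\bar x}$ is real analytic, periodic and not identically zero.
\end{itemize}
\end{proposition}

The proof is in Appendix~B. Case (b) includes curves with cusps, such as the cycloid and the astroid.

The counting of turns is forced by a standard topological obstruction (compare \cite{BB}), whose short proof we recall in Appendix~C.

\begin{proposition}\label{top}
Let $n\ge2$. Consider a feedback $u=U(t,q)$ on $[0,\infty)\times\cQ$ that is continuous and locally Lipschitz in $q$, and whose solutions exist for all later times. Then no solution is both uniformly stable and attractive for all solutions.
\end{proposition}

This proposition does not exclude attraction on $\cQ$ without uniform stability. We do not study that weaker property.

\section*{7.~~Optimality of the exponent.}

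For $0<d\le1$, the {\sl shuttle} of amplitude $d$ is the reference with $\bar x_2=0$ and $\bar y=0$ in which $\bar x_1$ runs from $0$ to $d$ and back at unit speed, with period $2d$. Its input takes the values $\col(\pm1,0)$. It is a $0$-reference of each model of Section~3.

\begin{theorem}\label{sharp}
Consider one of the systems \eqref{chain}, \eqref{nf}, \eqref{truck} with any feedback $u=\Psi(q,\bar q,\bar u)$. Suppose that for $\bar u=\col(\pm1,0)$ the map $\Psi$ is smooth in $(q,\bar q)$ near the origin and $\Psi(\bar q,\bar q,\bar u)=\bar u$. Let $p>0$, and let $\beta:[0,\infty)\to[0,\infty)$ be non-increasing with limit zero. Suppose that for every shuttle, all solutions that start close enough to it satisfy
\begin{equation}\label{hyp}
|q(t)-\bar q(t)|\le\beta(W_p(0,t))\,|q(0)-\bar q(0)|,\qquad t\ge0.
\end{equation}
Then $p\ge2n+1$.
\end{theorem}

{\bf Proof.} Linearize along a shuttle of small amplitude $d$. In all three models $\delta\dot x_2=\bar u_1\delta y_1$. For $k<n$, the derivative $\delta\dot y_k$ is $\bar u_1$ times a constant linear combination of $\delta y_k$ and $\delta y_{k+1}$, with a nonzero coefficient of $\delta y_{k+1}$. Hence there are linear coordinates $\eta=\col(\delta x_1,\eta_0,\dots,\eta_n)$, independent of $t$ and $d$, such that
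\[
\eta_0=\delta x_2,\qquad \dot\eta_i=\bar u_1\eta_{i+1},\quad 0\le i<n.
\]
We use the norm of these coordinates, which changes $\beta$ by a constant factor.

Parametrize the outward and return strokes by $\sigma=\bar x_1\in[0,d]$. On them the linearized closed-loop solution satisfies $d\eta^\pm/d\sigma=L^\pm(\sigma)\eta^\pm$, where the matrices $L^\pm$ are smooth and independent of $d$. Also $\eta^-(d)=\eta^+(d)$. Let $M_d$ be the map over one period, $M_d\eta^+(0)=\eta^-(0)$.

There is a unit vector $\eta^*\in\R^{n+2}$ for which all components of $M_d\eta^*-\eta^*$ other than the $\eta_0$-component vanish, since these are $n+1$ linear conditions. Take $\eta^+(0)=\eta^*$ and put $f=\eta_0^--\eta_0^+$. The derivatives of $f$ up to order $2n+1$ are bounded uniformly in $d$. On both strokes $d\eta_i/d\sigma=\eta_{i+1}$ for $i<n$, so $f^{(i)}=\eta_i^--\eta_i^+$ for $i\le n$. Consequently,
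\[
f^{(i)}(d)=0\quad(0\le i\le n),\qquad f^{(i)}(0)=0\quad(1\le i\le n).
\]
Thus $f'$ has zeros of order at least $n$ at both $0$ and $d$. The remainder formula for Hermite interpolation gives $|f'|\le Cd^{2n}$ on $[0,d]$. Since $f(d)=0$,
\[
|M_d\eta^*-\eta^*|=|f(0)|\le Cd^{2n+1}.
\]

Counting strokes gives $W_p(0,2Nd)\ge2Nd^p$. Letting the initial error tend to zero in \eqref{hyp}, we obtain $\|M_d^N\|\le\beta(2Nd^p)\le\beta(0)$ for all $N\ge0$. Fix $\omega>0$ with $\beta(\omega)\le1/2$ and take $N=\lceil\omega d^{-p}\rceil$. Then
\[
\frac12\le|M_d^N\eta^*-\eta^*|\le\sum_{j=0}^{N-1}\|M_d^j\|\,|M_d\eta^*-\eta^*|\le C\beta(0)(\omega+1)\,d^{2n+1-p}.
\]
Letting $d\to0$ gives $p\ge2n+1$. \eproof

\begin{remark}
Theorem~\ref{sharp} concerns estimates that are uniform in the reference. It does not say that \eqref{div} is necessary for convergence to an individual reference.
\end{remark}

\section*{Appendix A. Proof of Proposition~\ref{bounded}.}

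Let $\cB$ be the algebra of smooth functions of $(q,\bar q)$ that are bounded together with each of their partial derivatives. By periodicity, the entries of $B_k$, $B_k^{-1}$, $a_k$, $X_k$ and of their barred copies belong to $\cB$. We show by induction that the entries of $A_k$, $A_k^{-1}$ and $G_k$ belong to $\cB$. This is true for $A_0=I$ and $G_0=\xi_0/\sqrt{1+|\xi_0|^2}$.

Assume it for $k-1$. Then $T_k,T_k^{-1}\in\cB$. Hence $\rho_k=|T_ke(\bar y_k)|$ is bounded away from zero, and $\rho_k$, $\rho_k^{-1}$, $e(\alpha_k)\in\cB$. For any first-order partial derivative $\partial$ we have
\[
\partial\alpha_k=\det\bigl(e(\alpha_k),\partial(e(\alpha_k))\bigr)\in\cB.
\]
So $\partial\xi_k\in\cB$, and $\kappa(\xi_k)\in\cB$ for every smooth $\kappa$ that is bounded together with each derivative. This applies to $\varphi'$ and to
\[
\kappa(\xi)=\frac{e(0)-e(-\xi)}{\varphi'(\xi)},
\]
whose singularity at zero is removable. The vector $b_k$ is obtained by rotating $\kappa(\xi_k)$ through the angle $y_k$ and multiplying by $\rho_kB_k$, so $b_k\in\cB$. Now \eqref{A} and \eqref{G} give $A_k,G_k\in\cB$. By \eqref{det}, $\det A_k=\rho_k^{-1}\det T_k$ is bounded away from zero, so $A_k^{-1}\in\cB$.

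Thus all coefficients in \eqref{Phi} are bounded. \eproof

\section*{Appendix B. Proof of Proposition~\ref{lift}.}

Starting from $\bar u^0=\dot{\bar x}$, we solve successively
\[
B_k^{-1}(\bar y_1,\dots,\bar y_{k-1})\,\bar u^{k-1}=\bar v_ke(\bar y_k),\qquad \bar u^k=\col(\bar v_k,\dot{\bar y}_k),\qquad k=1,\dots,n.
\]
Any solution of these equations is a reference. Denote the left side of the first equation by $f_k(t)$.

(a) Take $\bar v_k=\pm|f_k|$, with the same sign for all $k$, and choose $\bar y_k$ continuous. By induction, $|\bar v_k|$ is bounded away from zero, and $\bar u^k$ is bounded together with its first $n-k$ derivatives. In particular $\bar u^n$ is bounded. The inequality $\inf d_j>0$ follows from \eqref{taylor}.

(b) Suppose that $f_k$ is analytic, periodic and not identically zero. Near a zero $t_*$ it equals $(t-t_*)^m$ times a nonvanishing analytic vector. So the line spanned by $f_k$ extends analytically to all $t$. Let $\bar y_k$ be an analytic real-valued angle of this line, and put $\bar v_k=\ip{f_k}{e(\bar y_k)}$. Over one period $\bar y_k$ changes by a multiple of $\pi$. Hence $e(\bar y_k)$ and $\bar u^k$ are analytic and periodic with the doubled period, and $\bar v_k\not\equiv0$. Thus $f_{k+1}$ has the same properties as $f_k$, and in the end $\bar u^n$ is bounded. If $T$ is a period of $\dot{\bar x}$, all $d_j$ are equal and positive. \eproof

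\section*{Appendix C. Proof of Proposition~\ref{top}.}

Give $\cQ$ the flat metric, in which balls of radius $1$ are contractible. Suppose that $\bar q$ is uniformly stable and attracts all solutions. There is $\delta>0$ such that a solution which is once closer than $\delta$ to $\bar q$ stays closer than $1$ afterwards.

Take a non-contractible loop of initial states. Each of its points is carried closer than $\delta$ to $\bar q$ at some time, and so is a neighborhood of that point. By compactness, at some time the image of the whole loop lies in a ball of radius $1$. The flow is a homotopy from the loop to this image, which is a contradiction. \eproof

\begin{thebibliography}{99}

\bibitem{AAC} F.~Achleitner, A.~Arnold, and E.~A.~Carlen, ``The hypocoercivity index for the short time behavior of linear time-invariant ODE systems,'' {\sl J. Differential Equations}, vol.~371, 2023.

\bibitem{BB} S.~P.~Bhat and D.~S.~Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' {\sl Syst. Control Lett.}, vol.~39, 2000.

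\bibitem{Br} R.~W.~Brockett, ``Asymptotic stability and feedback stabilization,'' in {\sl Differential Geometric Control Theory}, Birkh\"auser, 1983.

\bibitem{GM} S.~V.~Gusev and I.~A.~Makarov, ``Trajectory tracking control for maneuverable nonholonomic systems,'' arXiv:math/0507567, 2005.

\bibitem{Je} F.~Jean, ``The car with $n$ trailers: characterization of the singular configurations,'' {\sl ESAIM Control Optim. Calc. Var.}, vol.~1, 1996.

\bibitem{JN} Z.-P.~Jiang and H.~Nijmeijer, ``A recursive technique for tracking control of nonholonomic systems in chained form,'' {\sl IEEE Trans. Automat. Contr.}, vol.~44, 1999.

\bibitem{JQ} V.~Jurdjevic and J.~P.~Quinn, ``Controllability and stability,'' {\sl J. Differential Equations}, vol.~28, 1978.

\bibitem{KM} I.~Kolmanovsky and N.~H.~McClamroch, ``Developments in nonholonomic control problems,'' {\sl IEEE Control Systems Magazine}, vol.~15, 1995.

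\bibitem{LRN} E.~Lefeber, A.~Robertsson, and H.~Nijmeijer, ``Linear controllers for exponential tracking of systems in chained form,'' {\sl Int. J. Robust Nonlinear Control}, vol.~10, 2000.

\bibitem{Li} D.~A.~Liz\'arraga, ``Obstructions to the existence of universal stabilizers for smooth control systems,'' {\sl Math. Control Signals Systems}, vol.~16, 2004.

\bibitem{LPM} A.~Lor\'{\i}a, E.~Panteley, and K.~Melhem, ``UGAS of skew-symmetric time-varying systems: application to stabilization of chained form systems,'' {\sl European J. Control}, vol.~8, 2002.

\bibitem{Mi} M.~Micha{\l}ek, ``Tracking control strategy for the standard N-trailer mobile robot -- a geometrically motivated approach,'' in {\sl Robot Motion and Control 2011}, Springer, 2012.

\bibitem{MZ} R.~Montgomery and M.~Zhitomirskii, ``Geometric approach to Goursat flags,'' {\sl Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~18, 2001.

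\bibitem{MZ2} R.~Montgomery and M.~Zhitomirskii, {\sl Points and Curves in the Monster Tower}, Mem. Amer. Math. Soc., vol.~203, 2010.

\bibitem{MS03} P.~Morin and C.~Samson, ``Practical stabilization of driftless systems on Lie groups: the transverse function approach,'' {\sl IEEE Trans. Automat. Contr.}, vol.~48, 2003.

\bibitem{MS08} P.~Morin and C.~Samson, ``Transverse function control of a class of non-invariant driftless systems. Application to vehicles with trailers,'' in {\sl Proc. IEEE Conf. Decision Control}, 2008.

\bibitem{PR} W.~Pasillas-L\'epine and W.~Respondek, ``Nilpotentization of the kinematics of the $n$-trailer system at singular points and motion planning through the singular locus,'' arXiv:math/0004125, 2000.

\bibitem{Sa} C.~Samson, ``Control of chained systems. Application to path following and time-varying point-stabilization of mobile robots,'' {\sl IEEE Trans. Automat. Contr.}, vol.~40, 1995.

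\bibitem{TC} Y.-P.~Tian and K.-C.~Cao, ``Time-varying linear controllers for exponential tracking of non-holonomic systems in chained form,'' {\sl Int. J. Robust Nonlinear Control}, vol.~17, 2007.

\bibitem{TW} V.~Todorovski, Y.~Wang, Z.~Ren, J.~Leung, and M.~Krsti\'c, ``Global exponential stabilization of the unicycle tractor-trailer in polar coordinates,'' arXiv:2612.12263, 2026.

\bibitem{Wa} G.~Walsh, D.~Tilbury, S.~Sastry, R.~Murray, and J.-P.~Laumond, ``Stabilization of trajectories for systems with nonholonomic constraints,'' {\sl IEEE Trans. Automat. Contr.}, vol.~39, 1994.

\end{thebibliography}

\end{document}
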